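\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\MaxQP}{\textnormal{\textsc{MaxQP}}}
\newcommand{\UnitMaxQP}{\textnormal{\textsc{Unit MaxQP}}}
\newcommand{\MaxCut}{\textnormal{\textsc{MaxCut}}}
\newcommand{\Gain}{\textnormal{\textsc{MaxCut Gain}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\Large\bf Sparse Quadratic Programs:\\ The Limits of Linear Relaxations and Local Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

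\maketitle

\begin{abstract}
\MaxQP{} asks for a vector $x\in\{-1,1\}^n$ maximizing $x^TAx$, where $A$ is symmetric with zero diagonal. In \UnitMaxQP{} the entries of $A$ lie in $\{-1,0,1\}$. Hermelin, Kellerhals, Niedermeier, and Pugatch gave matching-based algorithms for sparse instances, with ratios inversely proportional to the maximum degree, degeneracy, or density of the graph of $A$.

We determine, up to absolute constant factors, how far these ratios can be improved by polynomial-size linear relaxations whose feasible region does not depend on the instance, and by constant-radius local algorithms with shared randomness. The answer is the same in both models. For fixed $\Delta$, $d$, and $\delta$, the best possible ratio is:
\begin{compactitem}
\item $\Theta(1/\Delta)$ for \MaxQP{} on graphs of maximum degree $\Delta$.
\item $\Theta(1/d)$ for \UnitMaxQP{} on $d$-degenerate graphs, and $\Theta(1/\delta)$ on graphs with at most $\delta$ edges per non-isolated vertex.
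\item $\Theta(\Delta^{-2/3})$ for \UnitMaxQP{} on graphs of maximum degree $\Delta$.
\end{compactitem}
Thus all three matching-based guarantees have the optimal order in these models, while unit weights together with bounded degree allow a polynomial improvement. The classical gap instances for \MaxCut{} only bound these ratios by the inverse square root of the parameter. Our lower bounds are unconditional, and extend to size $2^{n^c}$ and radius $c\lg n$, where $c>0$ depends on the parameter.
\end{abstract}

\section{Introduction}

An instance of \MaxQP{}~\cite{CW04} is a symmetric real $n\times n$ matrix $A=(a_{u,v})$ with zero diagonal. We identify it with the weighted graph $G=(V,E)$ whose edges are the pairs with $a_{u,v}\neq0$. The goal is to maximize
\begin{equation}
\val_x(G)=\sum_{\{u,v\}\in E}a_{u,v}x_ux_v=\tfrac12\,x^TAx\qquad\text{over }x\in\{-1,1\}^V,
\end{equation}
and the maximum is denoted by $\opt(G)$. The special case with all edge weights $\pm1$ is \UnitMaxQP{}. Semidefinite programming gives ratio $\Omega(1/\lg n)$ in general~\cite{CW04}, and $\Omega(1/\lg\chi)$ on graphs of chromatic number $\chi$~\cite{AMMN06}.

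Hermelin, Kellerhals, Niedermeier, and Pugatch~\cite{HKNP20} studied what can be done on sparse graphs without semidefinite programming. By packing edges, stars, and similar subgraphs, they obtained three ratios:
\begin{compactitem}
\item $1/(2\Delta)$ for \MaxQP{} on graphs of maximum degree $\Delta$;
\item $1/(2d)$ for \UnitMaxQP{} on \emph{$d$-degenerate} graphs, those in which every nonempty subgraph has minimum degree at most $d$;
\item $1/(3\delta)$ for \UnitMaxQP{} on \emph{$\delta$-dense} graphs, which for us means at most $\delta$ edges per non-isolated vertex.
\end{compactitem}
In $\Delta$ and $d$, these are exponentially weaker than the semidefinite guarantee. One might hope to narrow the difference by inspecting larger subgraphs, or by comparing the solution to a better upper bound. In this paper we determine how much can be gained in these two ways.

\subsection{Linear Relaxations and Local Algorithms}

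For upper bounds on $\opt(G)$ we use the framework of Chan, Lee, Raghavendra, and Steurer~\cite{CLRS16}. A \emph{linear relaxation} for a class of instances on $V=\{1,\dots,n\}$ consists of a polytope $\mathcal P$, a point $p_x\in\mathcal P$ for each solution $x$, and an affine function $f_G$ for each instance $G$, such that $f_G(p_x)=\val_x(G)$. The polytope may depend on $n$ and on the class, but not on $G$. The \emph{size} of the relaxation is the number of inequalities describing $\mathcal P$. It has \emph{ratio} $\rho$ if $\opt(G)\ge\rho\cdot\max_{\mathcal P}f_G$ for all $G$ in the class. The main example is level $r$ of the Sherali--Adams hierarchy, which has size $n^{O(r)}$.

In a \emph{local algorithm} of radius $r$ (see Linial~\cite{Linial92}), each vertex $v$ computes $x_v$ from $n$, from a random string shared by all vertices, and from the labeled weighted subgraph induced by the vertices within distance $r$ of $v$. The computation itself is unrestricted. The algorithm has ratio $\rho$ if $\Ex\,\val_x(G)\ge\rho\cdot\opt(G)$ for all $G$ in the class.

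The known limitations of both models come from graphs of large girth. Such a graph may have degree $\Delta$ and optimum $O(|E|/\sqrt\Delta)$, although each of its small neighborhoods can be satisfied completely. Fernandez de la Vega and Kenyon-Mathieu~\cite{VK07} and Charikar, Makarychev, and Makarychev~\cite{CMM09} showed that the Sherali--Adams value of suitable \MaxCut{} instances of this kind is close to $|E|$. Chan \emph{et al.}~\cite{CLRS16} and Kothari, Meka, and Raghavendra~\cite{KMR17} carried such gaps over to all linear relaxations. This limits the ratio to order $\Delta^{-1/2}$. Unit instances of large girth cannot give more, as triangle-free ones always have optimum $\Omega(|E|/\sqrt\Delta)$~\cite{Barak15}.

Negative cliques have a much smaller optimum. Hopkins, Schramm, and Trevisan~\cite{HST20} used them to show that level $r$ of Sherali--Adams has ratio $\Theta(r/n)$ for general \MaxQP{}. However, a clique of degree $\Delta$ is solved exactly at level $\Delta+1$, and also by a local algorithm of radius one. To our knowledge, the best ratio for fixed $\Delta$ was therefore only known to lie between the orders $1/\Delta$ and $1/\sqrt\Delta$, and likewise for $d$ and $\delta$.

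\subsection{Our results}

Throughout, $\Delta$, $d$, and $\delta$ are fixed while $n$ grows. We say that a ratio $\rho$ is \emph{within reach} for a class of instances if there is a constant $r$ such that both level $r$ of Sherali--Adams and some local algorithm of radius $r$ have ratio $\rho$. It is \emph{out of reach} if there is a constant $c>0$ such that, for all large $n$, every linear relaxation with ratio $\rho$ has size at least $2^{n^c}$, and every local algorithm with ratio $\rho$ has radius at least $c\lg n$. The constants $r$ and $c$ may depend on $\Delta$, $d$, or $\delta$. These notions concern only the two models above, and say nothing about other fast algorithms.

\subsubsection{The three matching-based guarantees}

A simple algorithm of radius one puts the ratios $3/(8\Delta)$, $3/(16d)$, and $3/(16\delta)$ within reach for the three classes of~\cite{HKNP20} (Lemma~\ref{lem:stars}). Our first two theorems show that only the constants can be improved.

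\begin{theorem}\label{thm:weighted}
Let $\Delta\ge17$. The ratio $17/\Delta$ is out of reach for \MaxQP{} on graphs of maximum degree at most $\Delta$, even if all edge weights lie in $\{1,-1,-6\}$.
\end{theorem}

\begin{theorem}\label{thm:degenerate}
Let $d\ge10$ and $\delta\ge8$. For \UnitMaxQP{}, the ratio $10/d$ is out of reach on $d$-degenerate graphs, and the ratio $8/\delta$ is out of reach on $\delta$-dense graphs.
\end{theorem}

\subsubsection{Unit weights and bounded degree}

The instances of Theorem~\ref{thm:weighted} use weights of two magnitudes, and those of Theorem~\ref{thm:degenerate} have vertices of degree $\Theta(d^2)$. Our main result is that when both features are excluded, the right exponent is neither $1$ nor $1/2$, but $2/3$.

\begin{theorem}\label{thm:unitlower}
Let $\Delta\ge750$. The ratio $500\,\Delta^{-2/3}$ is out of reach for \UnitMaxQP{} on graphs of maximum degree at most $\Delta$.
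\end{theorem}

\begin{theorem}\label{thm:unitupper}
Let $\Delta\ge1$. The ratio $\Delta^{-2/3}/90$ is within reach for \UnitMaxQP{} on graphs of maximum degree at most $\Delta$.
\end{theorem}

We have not optimized the constants, and the radius and level in Theorem~\ref{thm:unitupper} grow quickly with $\Delta$.

The exponent has a short explanation. Suppose that $\lambda I-A$ is positive semidefinite, so that $\opt(G)\le\lambda n/2$. Sherali--Adams cannot certify this in general. We show that it can essentially certify the corresponding inequality for the \emph{entrywise cube} of any sparse positive semidefinite matrix. For unit weights the cube of $\lambda I-A$ is $\lambda^3I-A$. The relaxation thus loses a factor of about $\min\{\lambda^2,\Delta/\lambda\}\le\Delta^{2/3}$. The instances of Theorem~\ref{thm:unitlower}, built from elliptic quadrics and affine planes, show that this loss really occurs at $\lambda=\Theta(\Delta^{1/3})$.

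\subsubsection{Maximum cut gain}

When all edge weights equal $-1$ we obtain the unweighted \Gain{} problem~\cite{CW04,KO09}. Here the entrywise square can replace the cube, and the guarantee has the same order as the classical gap described above.

\begin{corollary}\label{cor:gain}
The ratio $\Delta^{-1/2}/50$ is within reach for unweighted \Gain{} on graphs of maximum degree at most $\Delta$.
\end{corollary}

\section{Preliminaries}

We let $w(E)=\sum_{\{u,v\}\in E}|a_{u,v}|$ and $z_+=\max\{z,0\}$. For symmetric matrices, $\langle M,Z\rangle=\tr(MZ)$, and $M\succeq Z$ means that $M-Z$ is positive semidefinite. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $J$ for the all-ones matrix, and $e_v$ for a standard basis vector.

An \emph{$r$-local distribution} on $V$, where $r\ge2$, gives a probability distribution on $\{-1,1\}^S$ for each $S\subseteq V$ with $|S|\le r$, such that any two of them have the same marginal on their common vertices. It defines a linear functional $\tilde\Ex$ on multilinear polynomials of degree at most $r$. Its \emph{moment matrix} $X_{u,v}=\tilde\Ex[x_ux_v]$ has entries in $[-1,1]$, and all principal submatrices of $X$ of order at most $r$ are positive semidefinite. The level-$r$ Sherali--Adams value $\SA_r(G)$ is the maximum of $\frac12\langle A,X\rangle$ over all $r$-local distributions. Thus $\opt(G)\le\SA_r(G)\le w(E)$.

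A \emph{signing} of a graph $H$ is a map $\sigma\colon E(H)\to\{-1,1\}$, and $A_\sigma$ is the signed adjacency matrix. If $H$ is $k$-regular, we call $\sigma$ \emph{Ramanujan} when $\|A_\sigma\|\le2\sqrt{k-1}$. We use two known facts for $k\ge3$. First, for every $g$ there is a $k$-regular bipartite graph of girth at least $g$ on $k^{O(g)}$ vertices: take the bipartite double cover of a graph of Erd\H{o}s and Sachs~\cite{ES63}. Second, every $k$-regular bipartite graph has a Ramanujan signing, by a theorem of Marcus, Spielman, and Srivastava~\cite{MSS15}.

\subsection{Useful observations}

We start with a randomized local version of the star packings of~\cite{HKNP20}.

\begin{lemma}\label{lem:stars}
There is a local algorithm of radius one such that
\[
\Ex[a_{u,v}x_ux_v]\ge\frac3{16}\,|a_{u,v}|\Big(\frac1{\deg u}+\frac1{\deg v}\Big)\qquad\text{for every edge }\{u,v\}.
\]
Hence its expected value is at least $3w(E)/(8\Delta)$ on graphs of maximum degree $\Delta$, and at least $3n/16$ on unit instances with $n$ non-isolated vertices.
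\end{lemma}

\begin{proof}
Each vertex independently draws a uniform sign and becomes a leader with probability $1/2$. Each non-leader $v$ picks a uniform neighbor $z$. If $z$ is a leader, then $v$ \emph{follows} $z$ and outputs $\sgn(a_{v,z})$ times the sign of $z$. All other vertices output their own signs.

One endpoint of the edge $\{u,v\}$ follows the other with probability $\frac14(1/\deg u+1/\deg v)$, and then the edge contributes $|a_{u,v}|$. Both endpoints follow the same leader with probability at most
\[
\frac18\cdot\frac{\min\{\deg u,\deg v\}}{\deg u\cdot\deg v}\le\frac1{16}\Big(\frac1{\deg u}+\frac1{\deg v}\Big),
\]
and then it contributes at least $-|a_{u,v}|$. In all other cases $x_u$ and $x_v$ are independent and uniform.
\end{proof}

As $\SA_2(G)\le w(E)$, this puts the three ratios mentioned before Theorem~\ref{thm:weighted} within reach. The next lemma is a variant of the construction of Charikar \emph{et al.}~\cite{CMM09} that allows arbitrary signs and assumes only large girth. It is proved in Appendix~\ref{app:girth}.

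\begin{lemma}\label{lem:girth}
For every $\theta>0$ there is a $c>0$ such that the following holds for all large $g$. If $H$ has girth at least $g$ and $\sigma$ is a signing of $H$, then there is a $\lfloor2^{cg}\rfloor$-local distribution on $V(H)$ with $\sigma_{u,v}\tilde\Ex[y_uy_v]\ge1-\theta$ for every edge $\{u,v\}$.
\end{lemma}

Finally, we need the lifting theorem of Kothari \emph{et al.}~\cite{KMR17} in the following form, which we derive in Appendix~\ref{app:lifting}. A \emph{copy} of $G$ is obtained by adding isolated vertices and relabeling.

\begin{lemma}\label{lem:lifting}
There are absolute constants $c_0,C_0>0$ with the following property. Let $G$ be an $n$-vertex instance, let $r\ge16$, and let $\mu>0$ satisfy $\opt(G)\le\mu$ and $\SA_r(G)>(1+1/n)\mu$. If $N\ge n^{C_0}$, then every linear relaxation that has value at most $\mu$ on all $N$-vertex copies of $G$ has size at least $2^{c_0(r-16)}-1$.
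\end{lemma}

\section{Template-Based Lower Bounds}

In this section we prove Theorems~\ref{thm:weighted}, \ref{thm:degenerate}, and~\ref{thm:unitlower}. Each construction replaces the vertices of a signed graph of large girth by small weighted graphs. Their negative edges cancel almost everything that can be gained under a Ramanujan signing, but only a constant fraction of what can be gained under the all-positive signing. Neither model can tell these two signings apart.

A \emph{template} of degree $k\ge3$ consists of two weighted graphs, the left and the right \emph{cloud}, and $k$ weighted bipartite graphs between them, the \emph{links}. Let $H$ be a $k$-regular bipartite graph with a proper edge coloring by $\{1,\dots,k\}$, which exists by K\H{o}nig's theorem. Given a signing $\sigma$, the instance $G(H,\sigma)$ has a copy $V_u$ of the left or right cloud for each left or right vertex $u$ of $H$. For each edge $\{u,v\}$ of color $j$, it has a copy of link $j$ between $V_u$ and $V_v$, with all weights multiplied by $\sigma_{u,v}$.

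Let $\gamma(H)$ be the value of the all-ones solution in $G(H,+)$, where $+$ is the all-positive signing. The template has \emph{gap} $\rho>0$ if, for every $H$, we have $\gamma(H)>0$ and
\[
\opt(G(H,\sigma))\le\rho\cdot\gamma(H)\qquad\text{for all Ramanujan signings }\sigma.
\]

\begin{lemma}\label{lem:template}
If a template has gap $\rho$, then every ratio $\rho'>\rho$ is out of reach for any class containing all copies of all instances $G(H,\sigma)$.
\end{lemma}

\begin{proof}
We may assume $\rho'\le1$, since no larger ratio is possible. Let $N$ be large. Choose $H$ of girth at least $g=\Omega(\lg N)$ such that $G(H,+)$ has $n\le\min\{N,N^{1/C_0}\}$ vertices. Let $\sigma$ be a Ramanujan signing, and put $G=G(H,\sigma)$.

Consider a linear relaxation on $N$ vertices with ratio $\rho'$. Its value on each copy of $G$ is at most $\mu=(\rho/\rho')\gamma(H)$, and $\opt(G)\le\mu$. Take the local distribution of Lemma~\ref{lem:girth}, and give all vertices of $V_u$ the value $y_u$. This is an $r$-local distribution on $V(G)$ with $r=\lfloor2^{cg}\rfloor$. An edge whose weight in the template is $a$ contributes at least $a-\theta|a|$, so
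\[
\SA_r(G)\ge\gamma(H)-\theta\cdot w(E).
\]
The quotient $w(E)/\gamma(H)$ depends only on the template. Hence, for a small enough constant $\theta$ and all large $N$, we have $\SA_r(G)>(1+1/n)\mu$. Since $r=N^{\Omega(1)}$, Lemma~\ref{lem:lifting} shows that the size is $2^{N^{\Omega(1)}}$.

Now consider a local algorithm of radius $t$ with $2t+3<g$. We pad all instances to $N$ vertices and use one fixed labeling. Choose $\tau\in\{-1,1\}^{V(H)}$ uniformly, and define the signings $\sigma'_{u,v}=\tau_u\sigma_{u,v}\tau_v$ and $\sigma''_{u,v}=\tau_u\tau_v$. Multiplying the variables in each $V_u$ by $\tau_u$ shows that
\[
\opt(G(H,\sigma'))\le\rho\gamma(H)\qquad\text{and}\qquad\opt(G(H,\sigma''))\ge\gamma(H).
\]
Fix an edge of the instance with an endpoint in $V_u$. Its expected contribution to the algorithm's value depends only on the signs in the ball of radius $t+1$ around $u$ in $H$. This ball is a tree, so on its edges both $\sigma'$ and $\sigma''$ are uniformly distributed. Summing over the edges, the algorithm has the same expected value on $G(H,\sigma')$ as on $G(H,\sigma'')$, and this value is at most $\rho\gamma(H)$. Thus for some $\tau$ it fails to have ratio $\rho'$ on $G(H,\sigma'')$.
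\end{proof}

In the rest of this section, for a solution $x$ we let $s_u$ be the sum of its entries in $V_u$, and $s$ the vector of these sums. Note that a clique on $V_u$ with all weights $-1$ contributes $(|V_u|-s_u^2)/2$. It therefore acts as a negative diagonal entry for the variable $s_u$. Simulating diagonal entries by copies of a variable is a familiar step in hardness proofs for \MaxQP{}; see~\cite{ABHKS05,KO09}.

\subsection{Weighted Graphs of Bounded Degree}

Take $k=10$. Both clouds are cliques on $t$ vertices with all weights $-6$, and every link is complete bipartite with all weights $1$.

\begin{lemma}\label{lem:weighted}
This template has gap $3/(2t+3)$.
\end{lemma}

\begin{proof}
For every signing $\sigma$ and every solution $x$,
\[
\val_x(G(H,\sigma))=\tfrac12\,s^T(A_\sigma-6I)s+3t\,|V(H)|.
\]
If $\sigma$ is Ramanujan, then $\|A_\sigma\|\le6$ and the value is at most $3t\,|V(H)|$. The same formula gives $\gamma(H)=(2t^2+3t)\,|V(H)|$.
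\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Let $t=\lfloor(\Delta+1)/11\rfloor\ge(\Delta-9)/11$. All degrees are $11t-1\le\Delta$, and $3/(2t+3)\le33/(2\Delta+15)<17/\Delta$. Apply Lemmas~\ref{lem:template} and~\ref{lem:weighted}.
\end{proof}

\subsection{Unit Weights and Bounded Degeneracy or Density}

Let $k\ge3$. The left cloud is a clique on $k$ vertices with all weights $-1$, and the right cloud is a single vertex. Every link joins this vertex to the whole clique by edges of weight $1$.

\begin{lemma}\label{lem:degenerate}
This template has gap $5/(k+1)$.
\end{lemma}

\begin{proof}
Let $U$ be the left side of $H$. For $u\in U$, let $z_u=\sum_v\sigma_{u,v}s_v$, where $v$ ranges over the neighbors of $u$. The right side has $|U|$ vertices, each with $s_v=\pm1$. So for a Ramanujan signing, $\sum_{u\in U}z_u^2\le4(k-1)|U|$, and
\[
\val_x(G(H,\sigma))=\sum_{u\in U}\Big(s_uz_u+\frac{k-s_u^2}2\Big)\le\sum_{u\in U}\frac{z_u^2+k}2\le\frac{5k}2\,|U|.
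\]
On the other hand, $\gamma(H)=\big(k^2-\binom k2\big)|U|=\frac{k(k+1)}2|U|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degenerate}]
The clique vertices have degree $2k-1$ and the remaining vertices are independent, so the instances are $(2k-1)$-degenerate. They have $(k+1)|U|$ vertices, none isolated, and $k(3k-1)|U|/2$ edges, so they are $(3k/2)$-dense. Apply Lemmas~\ref{lem:template} and~\ref{lem:degenerate} with $k=\lfloor(d+1)/2\rfloor$, for which $5/(k+1)<10/d$, and with $k=\lfloor2\delta/3\rfloor$, for which $5/(k+1)<8/\delta$.
\end{proof}

\subsection{Unit Weights and Bounded Degree}

Our third template combines two kinds of graphs of degree $\Theta(q^3)$ on $q^4$ vertices. The first rewards a large value of $s_u^2$. The second penalizes a large value of $(s_u-\sigma_{u,v}s_v)^2$. Random graphs would do both with a spectral error of order $q^{3/2}$. We need to bound the error only from one side, and finite geometry then brings it down to $O(q)$.

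Let $q\equiv1\pmod4$ be a prime power, and let $m=(q-1)/4$. The first graph is the elliptic affine polar graph (see~\cite{CK86}). Strongly regular graphs with parameters of these orders also serve as extremal examples for the second eigenvalue in the work of R\"aty, Sudakov, and Tomon~\cite{RST23}.

\begin{lemma}\label{lem:quadric}
There is a $(q^2+1)(q-1)$-regular graph on $q^4$ vertices whose adjacency matrix $K$ satisfies $K\preceq\frac{q-1}{q^2}J+(q-1)I$.
\end{lemma}

\begin{proof}
An elliptic quadric is a set of $q^2+1$ one-dimensional subspaces of $\mathbb F_q^4$, and every three-dimensional subspace contains either $1$ or $q+1$ of them~\cite{Hirschfeld85}. Join two distinct vectors if their difference lies in a member of the quadric. This Cayley graph has the stated degree, and the additive characters form an eigenbasis. Write a nontrivial character as a fixed nontrivial character of $\mathbb F_q$ composed with a nonzero linear form. If the kernel of the form contains $i\le q+1$ members of the quadric, then the eigenvalue is $(q-1)i-(q^2+1-i)\le q-1$. On the all-ones vector, both sides of the claimed inequality have eigenvalue $(q^2+1)(q-1)$.
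\end{proof}

\begin{lemma}\label{lem:plane}
There are ten edge-disjoint $m(q^2-1)$-regular graphs on a common set of $q^4$ vertices whose adjacency matrices $C_1,\dots,C_{10}$ satisfy $C_j\succeq\frac m{q^2}J-mI$.
\end{lemma}

\begin{proof}
The affine plane of order $q^2$ has $q^4$ points and $q^2+1\ge10m$ parallel classes, each with $q^2$ lines. Choose ten disjoint groups of $m$ classes. In graph $j$, join two points if the line through them belongs to a class of group $j$. For any real vector $z$ indexed by the points, Cauchy--Schwarz within each class gives
\[
z^T(C_j+mI)z=\sum_{\text{lines }\ell\text{ of group }j}\Big(\sum_{p\in\ell}z_p\Big)^2\ge\frac m{q^2}\Big(\sum_pz_p\Big)^2.\qedhere
\]
\end{proof}

Identify the vertex sets of the two lemmas arbitrarily, and take $k=10$. Both clouds have weight matrix $K-\sum_jC_j$, and link $j$ has weight matrix $C_j$. As $K$ and $\sum_jC_j$ are $0/1$ matrices with zero diagonal, every $G(H,\sigma)$ is an instance of \UnitMaxQP{}.

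\begin{lemma}\label{lem:unit}
This template has gap $6/(q^2+1)$.
\end{lemma}

\begin{proof}
Let $n=q^4|V(H)|$. Write $x^{(u)}$ for the restriction of $x$ to $V_u$, and $j(u,v)$ for the color of $\{u,v\}$. Each vertex of $H$ meets each color once, so the matrix $A$ of $G(H,\sigma)$ satisfies
\begin{equation}\label{eq:unit}
x^TAx=\sum_u(x^{(u)})^TKx^{(u)}-\sum_{\{u,v\}\in E(H)}\big(x^{(u)}-\sigma_{u,v}x^{(v)}\big)^TC_{j(u,v)}\big(x^{(u)}-\sigma_{u,v}x^{(v)}\big).
\end{equation}
For the all-ones solution and the all-positive signing, the second sum vanishes. Hence $2\gamma(H)=(q^2+1)(q-1)n$.

Let $\sigma$ be Ramanujan. By Lemma~\ref{lem:quadric}, the first sum in~\eqref{eq:unit} is at most $\frac{q-1}{q^2}\|s\|^2+(q-1)n$. The graph $H$ has $5|V(H)|$ edges, and $\|x^{(u)}-\sigma_{u,v}x^{(v)}\|^2\le4q^4$. So by Lemma~\ref{lem:plane}, the second sum is at least
\[
\frac m{q^2}\sum_{\{u,v\}\in E(H)}(s_u-\sigma_{u,v}s_v)^2-20mn=\frac m{q^2}\,s^T(10I-A_\sigma)s-20mn\ge\frac{4m}{q^2}\|s\|^2-20mn.
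\]
Since $4m=q-1$, the terms in $\|s\|^2$ cancel, and $x^TAx\le6(q-1)n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unitlower}]
The maximum degree of the instances is at most
\[
(q^2+1)(q-1)+20m(q^2-1)<6q^3.
\]
Let $q$ be the largest power of $5$ with $6q^3\le\Delta$. Then $q\ge5$ and $q>(\Delta/750)^{1/3}$, so $6/(q^2+1)<500\,\Delta^{-2/3}$. Apply Lemmas~\ref{lem:template} and~\ref{lem:unit}.
\end{proof}

\section{An Algorithm Based on Entrywise Powers}

In this section we prove Theorem~\ref{thm:unitupper} and Corollary~\ref{cor:gain}. Let $G$ be a unit instance of maximum degree at most $\Delta$. Isolated vertices play no role, so we assume that none of the $n$ vertices is isolated.

A matrix indexed by $V$ has \emph{range} $R$ if its $(u,v)$ entry is zero whenever $u$ and $v$ are at distance more than $R$ in $G$. Each of its rows then has at most $(\Delta+1)^R$ nonzero entries. A \emph{certificate} of range $R$ is a symmetric matrix $D$ of range $R$ with $D\succeq A$ and $\|D\|\le3\Delta$. We define
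\[
\cost(D)=\sum_{v\in V}\|De_v\|.
\]
We first bound $\SA_r(G)$ in terms of the cost of any certificate. We then give a local algorithm that finds a certificate together with a solution that pays for it. Allowing $D$ to be non-diagonal is what avoids the logarithmic loss of semidefinite rounding.

\subsection{Bounding the Relaxation}

Entrywise products of positive semidefinite matrices were used by R\"aty \emph{et al.}~\cite{RST23} and by Jin, Milojevi\'c, Tomon, and Zhang~\cite{JMTZ25} to bound eigenvalues and cuts of unweighted graphs. That Sherali--Adams can imitate some spectral arguments through squares with small support was shown by O'Donnell and Schramm~\cite{OS19}; see also~\cite{HST20,KL26}. The next lemma connects the two ideas.

\begin{lemma}\label{lem:power}
For all $\Delta$ and $R$ there is an $r$ with the following property. Let $M\succeq0$ have range $R$ and $\|M\|\le4\Delta$, and let $X$ be the moment matrix of an $r$-local distribution. Then for every $S\subseteq V$ and $j\in\{2,3\}$,
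\[
\sum_{u,v\in S}(M_{u,v})^jX_{u,v}\ge-n.
\]
\end{lemma}

\begin{proof}
Let $Z_{u,v}=(M_{u,v})^{j-1}X_{u,v}$ for $u,v\in S$, and $Z_{u,v}=0$ otherwise. The sum in question is $\langle M,Z\rangle$. By the Schur product theorem, all principal submatrices of $Z$ of order at most $r$ are positive semidefinite. Since $j\ge2$, the matrix $Z$ has range $R$. Bounding its absolute row sums gives $\|Z\|\le\kappa$, where $\kappa=16\Delta^2(\Delta+1)^R$.

By the Weierstrass theorem, there is a polynomial $f$ with $|f(z)^2-z|\le1/\kappa$ on $[0,4\Delta]$. Let $r=\max\{2,(\Delta+1)^{R\deg f}\}$. Each column of $f(M)$ has at most $r$ nonzero entries, and therefore
\[
\langle f(M)^2,Z\rangle=\sum_v\big(f(M)e_v\big)^TZ\big(f(M)e_v\big)\ge0.
\]
Finally, $|\langle M-f(M)^2,Z\rangle|\le n\cdot\|M-f(M)^2\|\cdot\|Z\|\le n$.
\end{proof}

\begin{lemma}\label{lem:certificate}
Let $D$ be a certificate of range $R$, and let $r$ be as in Lemma~\ref{lem:power}. Then
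\[
2\,\SA_r(G)\le9\Delta^{2/3}\cost(D)+n.
\]
If all edge weights are $-1$, then $2\,\SA_r(G)\le5\Delta^{1/2}\cost(D)+n$.
\end{lemma}

\begin{proof}
Let $X$ be the moment matrix of an $r$-local distribution, and let $M=D-A$. Put $z_v=\|De_v\|$, $L=\Delta^{1/3}$, and $S=\{v:z_v\le L\}$. At most $\cost(D)/L$ vertices lie outside $S$. Their rows and columns contribute at most $2\Delta\cost(D)/L=2L^2\cost(D)$ to $\langle A,X\rangle$.

For the remaining entries we use $a_{u,v}^3=a_{u,v}$, which gives
\[
\big|a_{u,v}+(M_{u,v})^3\big|\le|D_{u,v}|^3+3|D_{u,v}|^2+3|a_{u,v}||D_{u,v}|.
\]
Fix $v\in S$. By Cauchy--Schwarz, the right-hand side summed over $u$ is at most $z_v^3+3z_v^2+3\sqrt\Delta\,z_v\le7L^2z_v$. As $M$ satisfies the assumptions of Lemma~\ref{lem:power}, we get
\[
\sum_{u,v\in S}a_{u,v}X_{u,v}\le n+\sum_{u,v\in S}\big(a_{u,v}+(M_{u,v})^3\big)X_{u,v}\le n+7L^2\cost(D).
\]
This proves the first claim.

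For the second, take $L=\Delta^{1/2}$ instead. The vertices outside $S$ now contribute at most $2L\cost(D)$. Since $a_{u,v}^2=-a_{u,v}$, we have $|a_{u,v}+(M_{u,v})^2|\le|D_{u,v}|^2+2|a_{u,v}||D_{u,v}|$. For $v\in S$, this sums over $u$ to at most $3Lz_v$. Conclude as before, using Lemma~\ref{lem:power} with $j=2$.
\end{proof}

\subsection{Computing a Solution}

Our algorithm applies the sign rounding of Goemans and Williamson~\cite{GW95} to a Gaussian vector whose covariance has bounded range. Fan and Montanari~\cite{FM17} used such vectors to study semidefinite programs on sparse random graphs. For worst-case graphs we first need to control the variances, which we do by a constant number of gradient steps.

Let $\eta=1/(7\Delta^2)$. By approximating $\sqrt{z_+ +\eta/2}$ uniformly, fix a polynomial $\psi$ such that $h=\psi^2$ satisfies
\begin{equation}\label{eq:h}
z_+\le h(z)\le z_+ +\eta\qquad\text{for }z\in[-2\Delta,\Delta].
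\end{equation}
For $\lambda\in[0,\Delta]^V$ define
\[
B=A-\diag(\lambda),\qquad Y=\tfrac12h(B),\qquad D=\diag(\lambda)+2Y.
\]
The spectrum of $B$ lies in $[-2\Delta,\Delta]$. Hence $Y\succeq0$, $\|Y\|\le\Delta$, and $D-A=h(B)-B\succeq0$. So $D$ is a certificate of range $\deg h$. Since $2\|Ye_v\|\le\|Ye_v\|^2+1$,
\begin{equation}\label{eq:cost}
\cost(D)\le\sum_v\lambda_v+\|Y\|_F^2+n.
\end{equation}

Let $\varphi$ be an antiderivative of $h$, and let $F(\lambda)=\sum_v\lambda_v+\frac12\tr\varphi(B)$. Then $\partial F/\partial\lambda_v=1-Y_{v,v}$. There are constants $C,\beta\ge1$, depending only on $\Delta$, such that on $[0,\Delta]^V$ we have $|F|\le Cn$ and $\nabla F$ is $\beta$-Lipschitz. The latter holds because telescoping gives $\|B^i-(B')^i\|_F\le i(2\Delta)^{i-1}\|\lambda-\lambda'\|$ for the matrices $B,B'$ of two vectors $\lambda,\lambda'$. Let $T=\lceil4C\beta/\eta^3\rceil$.

\begin{quote}
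\noindent\textsc{Algorithm ShiftAndRound}:
\begin{compactenum}
\item Set $\lambda^{(0)}=0$. For $i=0,\dots,T-1$, obtain $\lambda^{(i+1)}$ by clipping each entry of $\lambda^{(i)}-\nabla F(\lambda^{(i)})/\beta$ to $[0,\Delta]$.
\item Choose $t\in\{0,\dots,T-1\}$ uniformly, using the shared randomness. Let $B$, $Y$, and $D$ be the matrices of $\lambda=\lambda^{(t)}$.
\item Draw independent standard Gaussian vectors $\zeta,\zeta'\in\mathbb R^V$. Output $x_v=\sgn(\xi_v)$, where $\xi_v=(\psi(B)\zeta)_v/\sqrt2+\sqrt{(1-Y_{v,v})_+}\;\zeta'_v$.
\end{compactenum}
\end{quote}

Each iteration, and the last step, uses only data within distance $\deg h$. Thus this is a local algorithm whose radius depends only on $\Delta$. Call a vertex $v$ \emph{settled} if $|\lambda_v^{(t+1)}-\lambda_v^{(t)}|\le\eta/\beta$, and let $b$ be the number of vertices that are not settled.

\begin{lemma}\label{lem:settled}
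We have $\Ex\,b\le\eta n$. Every settled vertex $v$ satisfies $Y_{v,v}\le1+\eta$ and $\lambda_v(1-Y_{v,v})\le\Delta\eta$.
\end{lemma}

\begin{proof}
Let $y=\lambda^{(i+1)}-\lambda^{(i)}$. The clipping rule gives $\nabla F(\lambda^{(i)})^Ty\le-\beta\|y\|^2$. With the Lipschitz bound, this implies $F(\lambda^{(i+1)})\le F(\lambda^{(i)})-\frac\beta2\|y\|^2$. The total decrease of $F$ is at most $2Cn$, so $\Ex\|\lambda^{(t+1)}-\lambda^{(t)}\|^2\le4Cn/(\beta T)$. Hence $\Ex\,b\le4C\beta n/(\eta^2T)\le\eta n$.

Let $v$ be settled, and suppose that $Y_{v,v}>1+\eta$. Then the step at $v$ was clipped at $\Delta$, so $\lambda_v\ge\Delta-\eta\ge\Delta/2$. The matrix $|B|=(B^2)^{1/2}$ satisfies $|B|_{v,v}\le\sqrt{(B^2)_{v,v}}\le\sqrt{\lambda_v^2+\Delta}$. By~\eqref{eq:h},
\[
2Y_{v,v}\le\eta+\frac{B_{v,v}+|B|_{v,v}}2\le\eta+\frac{\sqrt{\lambda_v^2+\Delta}-\lambda_v}2\le\eta+\frac\Delta{4\lambda_v}\le1,
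\]
a contradiction.

The last inequality of the lemma is clear if $1-Y_{v,v}\le\eta$. Otherwise the step at $v$ was clipped at $0$, so $\lambda_v\le\eta$, and the inequality follows from $Y_{v,v}\ge0$.
\end{proof}

\begin{lemma}\label{lem:round}
The output of the algorithm satisfies $\pi\cdot\Ex\,\val_x(G)\ge\Ex\,\cost(D)-2n$.
\end{lemma}

\begin{proof}
Condition on $t$. By~\eqref{eq:h}, we have $h(z)(h(z)-z)\le\eta(|z|+\eta)\le3\Delta\eta$ on $[-2\Delta,\Delta]$. Summing over the eigenvalues of $B$ gives $\langle B,Y\rangle\ge2\|Y\|_F^2-2\Delta\eta n$. By Lemma~\ref{lem:settled}, $\sum_v\lambda_v(1-Y_{v,v})\le\Delta\eta n+\Delta b$. Together these yield
\begin{equation}\label{eq:AY}
\langle A,Y\rangle=\langle B,Y\rangle+\sum_v\lambda_vY_{v,v}\ge2\|Y\|_F^2+\sum_v\lambda_v-3\Delta\eta n-\Delta b.
\end{equation}

The variable $\xi_v$ has variance $\max\{1,Y_{v,v}\}$, and for $u\ne v$ the covariance of $\xi_u$ and $\xi_v$ is $Y_{u,v}$. Let $\varrho_{u,v}$ be their correlation, so that $\Ex[x_ux_v\mid t]=\frac2\pi\arcsin\varrho_{u,v}$. As $|\varrho_{u,v}|\le\min\{1,|Y_{u,v}|\}$, we have
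\[
|\arcsin\varrho_{u,v}-\varrho_{u,v}|\le\varrho_{u,v}^2\le Y_{u,v}^2.
\]
If both $u$ and $v$ are settled, then $|\varrho_{u,v}-Y_{u,v}|\le\eta$ by Lemma~\ref{lem:settled}. There are at most $2\Delta b$ other ordered pairs of adjacent vertices, and for them $|\varrho_{u,v}-Y_{u,v}|\le|Y_{u,v}|\le\Delta$. Using $|a_{u,v}|\le1$, and then~\eqref{eq:AY} and~\eqref{eq:cost}, we obtain
\begin{align*}
\pi\cdot\Ex[\val_x(G)\mid t]=\sum_{u\neq v}a_{u,v}\arcsin\varrho_{u,v}&\ge\langle A,Y\rangle-\|Y\|_F^2-\Delta\eta n-2\Delta^2b\\
&\ge\cost(D)-n-4\Delta\eta n-3\Delta^2b.
\end{align*}
Now average over $t$. We have $4\Delta\eta n+3\Delta^2\,\Ex\,b\le7\Delta^2\eta n=n$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unitupper} and Corollary~\ref{cor:gain}]
Using a shared coin, run \textsc{ShiftAndRound} with probability $1/6$, and the algorithm of Lemma~\ref{lem:stars} otherwise. By Lemmas~\ref{lem:stars} and~\ref{lem:round}, the expected value $\alpha$ of the output satisfies
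\[
\alpha\ge\frac{\Ex\,\cost(D)-2n}{6\pi}+\frac{5n}{32}\ge\frac{\Ex\,\cost(D)+n}{20}.
\]
Let $r$ be given by Lemma~\ref{lem:power} for $R=\deg h$; it depends only on $\Delta$. Lemma~\ref{lem:certificate} applies to every outcome of $D$, and so
\[
\alpha\le\opt(G)\le\SA_r(G)\le\tfrac92\Delta^{2/3}\big(\Ex\,\cost(D)+n\big)\le90\,\Delta^{2/3}\alpha.
\]
Hence both the algorithm and the relaxation have ratio $\Delta^{-2/3}/90$. If all weights are $-1$, the second bound of Lemma~\ref{lem:certificate} replaces $90\,\Delta^{2/3}$ by $50\,\Delta^{1/2}$.
\end{proof}

\section{Conclusion}

We determined the order of the best ratio that instance-independent linear relaxations of polynomial size, and local algorithms of constant radius, attain on four classes of sparse \MaxQP{} instances. On the three classes treated by Hermelin \emph{et al.}~\cite{HKNP20} with matchings, their guarantees already have this order. On unit instances of maximum degree $\Delta$ the order is $\Delta^{-2/3}$.

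Two questions remain. We do not know whether the ratio $\Omega(\Delta^{-2/3})$ can be attained with a radius independent of $\Delta$, or at a level polynomial in $\Delta$. We also do not know whether our lower bounds persist when the polytope may depend on the underlying unweighted graph.

\appendix

\section{Local Distributions on Graphs of Large Girth}\label{app:girth}

As in~\cite{CMM09}, we round a Gaussian vector whose correlations decay geometrically with distance. To check positive semidefiniteness we use the generating function of non-backtracking walks, familiar from the Ihara--Bass formula~\cite{Bass92}.

\begin{proof}[Proof of Lemma~\ref{lem:girth}]
Fix $p\in(0,1)$ with $\frac2\pi\arcsin\frac p{2-p}\ge1-\theta$, and let $\ell=\lfloor(g-1)/2\rfloor$. Any two vertices are joined by at most one non-backtracking walk of length at most $\ell$. If $u$ and $v$ are joined by such a walk of length $i$, let $Q_{u,v}$ be $p^i$ times the product of its signs. Otherwise let $Q_{u,v}=0$. In particular $Q_{v,v}=1$. Choose $c>0$ so that $r=\lfloor2^{cg}\rfloor$ satisfies $r^2\ell\le p^{-\ell/4}$ for all large $g$. We claim that, for large $g$, all principal submatrices of $Q+(1-p)I$ of order at most $r$ are positive semidefinite.

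Let $|S|\le r$. Let $H'$ consist of $S$ and all paths of length at most $\ell$ between vertices of $S$. It has at most $r^2\ell\le p^{-\ell/4}$ vertices. Let $W_i$ be the symmetric matrix whose $(u,v)$ entry is the sum of the sign products of all non-backtracking walks of length $i$ from $u$ to $v$ in $H'$. Such a walk is determined by its last vertex and its positions at multiples of $\ell$. So for $i>\ell$, at most $(p^{-\ell/4})^{\lceil i/\ell\rceil}\le p^{-i/2}$ of them start at any given vertex, and $\|W_i\|\le p^{-i/2}$. Thus $W(z)=\sum_{i\ge0}z^iW_i$ converges uniformly on $[0,p]$, and for large $g$,
\[
\Big\|\sum_{i>\ell}p^iW_i\Big\|\le\sum_{i>\ell}p^{i/2}\le1-p.
\]

Let $\Gamma$ be the diagonal matrix of degrees in $H'$. Appending one step to a walk shows that $W_1^2=W_2+\Gamma$, and that $W_iW_1=W_{i+1}+W_{i-1}(\Gamma-I)$ for $i\ge2$. Consequently,
\[
W(z)\big(I-zW_1+z^2(\Gamma-I)\big)=(1-z^2)I.
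\]
So the symmetric matrix $W(z)$ is nonsingular on $[0,p]$. As $W(0)=I$, continuity implies that $W(p)$ is positive definite. On $S\times S$, the matrix $Q$ agrees with $\sum_{i\le\ell}p^iW_i$, and the claim follows.

For $|S|\le r$, let $(y_v)_{v\in S}$ be the signs of a centered Gaussian vector whose covariance is the restriction of $Q+(1-p)I$ to $S$. These distributions are consistent, since all the covariances are restrictions of one matrix. For an edge $\{u,v\}$ the Gaussian correlation is $\sigma_{u,v}\,p/(2-p)$, so $\sigma_{u,v}\tilde\Ex[y_uy_v]\ge1-\theta$.
\end{proof}

\section{From Sherali--Adams to Linear Relaxations}\label{app:lifting}

For $f\colon\{-1,1\}^n\to\mathbb R_{\ge0}$, let $\deg_+(f)$ be the least $r$ such that $f$ is a sum of nonnegative functions of at most $r$ variables each. The \emph{nonnegative rank} of a matrix is the least number of nonnegative rank-one matrices that sum to it. For $y,z\in\{0,1\}^b$, let $\chi(y,z)=(-1)^{y_1+z_1+\sum_iy_iz_i}$.

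\begin{theorem}[{\cite[Theorem 1.7]{KMR17}}]\label{thm:KMR}
There are constants $c_0,C_1>0$ such that the following holds. Let $f\colon\{-1,1\}^n\to\mathbb R_{\ge0}$ have mean $1$, and let $b\ge C_1\lg n$. Then the matrix with entries $f(\chi(y^{1},z^{1}),\dots,\chi(y^{n},z^{n}))$, indexed by $y,z\in(\{0,1\}^b)^n$, has nonnegative rank at least $2^{c_0b(\deg_+(f+1/n)-8\deg f)}$.
\end{theorem}

The reduction below is the one of~\cite{CLRS16,KMR17}. We spell it out to show that it uses only copies of $G$, and so preserves weights, degree, degeneracy, and density.

\begin{proof}[Proof of Lemma~\ref{lem:lifting}]
Let $f(x)=1-\val_x(G)/\mu$. This function is nonnegative, and it has mean $1$ and degree $2$. An optimal $r$-local distribution satisfies $\tilde\Ex[f+1/n]<0$, so $\deg_+(f+1/n)>r$.

Let $b=\lceil C_1\lg n\rceil$, and choose $C_0$ so that $n2^b\le n^{C_0}$ for all $n\ge2$. Label $n2^b$ of the $N$ vertices by the pairs $(v,a)\in V\times\{0,1\}^b$. For a row index $y$, let $G_y$ be the copy of $G$ that places each vertex $v$ at $(v,y^{v})$. For a column index $z$, let $x^z$ be the solution that gives $(v,a)$ the value $\chi(a,z^{v})$, and all unlabeled vertices the value $1$. The $(y,z)$ entry of the matrix in Theorem~\ref{thm:KMR} is then $1-\val_{x^z}(G_y)/\mu$.

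Consider a relaxation of size $s$ with value at most $\mu$ on every $G_y$. By Farkas' lemma, on $\mathcal P$ the affine function $1-f_{G_y}/\mu$ is a nonnegative combination of the constant $1$ and the slacks of the $s$ inequalities. Evaluating at the points $p_{x^z}$ shows that the matrix has nonnegative rank at most $s+1$. Theorem~\ref{thm:KMR} now gives $s+1\ge2^{c_0(r-16)}$.
\end{proof}

\end{document}
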